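\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Completing the Square in Low-Rank Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the closed-form solution to the kernelized low-rank representation problem, the main theorem of Wang, Saligrama and Casta\~n\'on. Expanding one square writes the excess cost of any matrix as a sum of terms that are nonnegative by the Cauchy--Schwarz inequality for vectors. The proof needs no reduction to diagonal matrices, no subdifferential calculus and no quoted matrix inequality. It covers singular kernel matrices and every regularization weight $\lambda\geq0$. The same identity shows that the solution is unique when $\lambda>0$.
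\end{abstract}

\section{Introduction}

Observations that are close in space may belong to different low-dimensional structures, and a useful measure of similarity should tell them apart. Low-rank representation \cite{LLY} does this by writing the observations as combinations of one another, with a coefficient matrix of small nuclear norm. Wang, Saligrama and Casta\~n\'on \cite{WSC} build methods for clustering and anomaly detection on a kernelized low-rank representation (KLRR). All of these methods rest on their Theorem~1, which obtains an optimal coefficient matrix by thresholding the eigenvalues of the kernel matrix.

The difficulty in that theorem is that its two cost terms favor different bases. The fitting error is simple in the eigenbasis of the kernel matrix, whereas the nuclear norm is simple in the singular bases of the unknown. We do not try to align these bases. We expand the error about the proposed solution and evaluate the cross term on the singular vectors of the competing matrix.

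The earlier proofs known to us take three routes. Favaro, Vidal and Ravichandran \cite{FVR} check a first-order condition using the description of the subdifferential of the nuclear norm \cite{Watson}, as Cai, Cand\`es and Shen \cite{CCS} do for singular value thresholding. Vidal and Favaro \cite{VF} treat symmetric coefficient matrices with von Neumann's trace inequality.\footnote{The methods of \cite{FVR} and \cite{VF} are described from memory. No proof below depends on them.} The most elementary route, taken in \cite{WSC} and in greater generality by Yu and Schuurmans \cite{YS}, changes coordinates, reduces to diagonal matrices, and solves the resulting scalar problems. Ni et al.\ \cite{Ni} use the same reduction for a related problem. In comparison, our argument keeps the optimality certificate of the first route but checks it directly, so that neither the subdifferential nor an auxiliary optimization problem appears.

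We prove the theorem in its full generality from the spectral theorem and Cauchy--Schwarz, and then compare the steps with those of the earlier proofs. We also derive the near block-diagonal structure of the solution, for which the statement in \cite{WSC} needs a restriction on $\lambda$.

\section{Optimality and Structure of the Representation}

\subsection{Closed-Form Solution}

Let $x_1,\ldots,x_n$ be observations and let $\phi$ map them into a real inner product space of any dimension. Write $\Phi=[\phi(x_1),\ldots,\phi(x_n)]$. The kernel matrix is positive semidefinite, so
\[
K=\Phi^T\Phi=U\diag(\sigma_1,\ldots,\sigma_n)U^T,
\]
with $U$ orthogonal and $\sigma_1\geq\cdots\geq\sigma_n\geq0$. The KLRR problem is to minimize
\begin{equation}\label{cost}
F(Z)=\tfrac12\|\Phi-\Phi Z\|_F^2+\lambda\|Z\|_*
\end{equation}
over all $Z\in\mathbb R^{n\times n}$, where $\|Z\|_*$ is the sum of the singular values of $Z$. For matrices, $\langle A,B\rangle=\tr(A^TB)$.

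\begin{thm}[{\cite[Theorem 1]{WSC}}]\label{main}
For every $\lambda\geq0$, the cost $F$ attains its minimum at
\[
Z^*=U\diag(d_i)U^T,\quad
d_i=\begin{cases}1-\lambda/\sigma_i,&\sigma_i>\lambda,\\0,&\sigma_i\leq\lambda.\end{cases}
\]
\end{thm}

\begin{proof}
Put
\[
G=K(I-Z^*)=U\diag\bigl(\min(\sigma_i,\lambda)\bigr)U^T.
\]
Since $d_i=0$ unless $\sigma_i>\lambda$, we have $\langle G,Z^*\rangle=\lambda\sum_i d_i=\lambda\|Z^*\|_*$. For any $Z$, expand the squared norm of $\Phi-\Phi Z=\Phi(I-Z^*)-\Phi(Z-Z^*)$. The cross term is $-2\langle G,Z-Z^*\rangle$, and so
\begin{align}
F(Z)-F(Z^*)={}&\tfrac12\|\Phi(Z-Z^*)\|_F^2\notag\\
&+\lambda\|Z\|_*-\langle G,Z\rangle.\label{gap}
\end{align}
Let $v_1,\ldots,v_n$ be an orthonormal eigenbasis of $Z^TZ$, so that the singular values of $Z$ are the numbers $\|Zv_j\|$. The symmetric matrix $G$ has its eigenvalues in $[0,\lambda]$, hence $\|Gv_j\|\leq\lambda$. By Cauchy--Schwarz,
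\begin{equation}\label{cs}
\langle G,Z\rangle=\sum_j\langle Gv_j,Zv_j\rangle\leq\lambda\|Z\|_*.
\end{equation}
Thus \eqref{gap} is nonnegative.
\end{proof}

The formula for $Z^*$ appears for the linear kernel in \cite{FVR} and \cite[Corollary 4]{YS}, and \cite{WSC} credits the kernel version to an earlier technical report. The ingredients of the proof are also standard. The matrix $G$ is the negative gradient of the fitting error at $Z^*$, which is the certificate used in subgradient proofs \cite{FVR,CCS}. Inequality \eqref{cs} is the easy half of the duality between the nuclear and operator norms \cite[Proposition 2.1]{RFP}. Duality gaps for general nuclear norm penalties are discussed in \cite{MMBS}. What we contribute is the shortened argument, together with the observation that its equality case settles uniqueness, although $F$ need not be strictly convex.

\begin{cor}
If $\lambda>0$, then $Z^*$ is the only minimizer of $F$.
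\end{cor}

\begin{proof}
A minimizer $Z$ satisfies $\Phi(Z-Z^*)=0$ and $\langle Gv_j,Zv_j\rangle=\lambda\|Zv_j\|$ for every $j$. If $Zv_j\neq0$, then $Gv_j\neq0$ and Cauchy--Schwarz is an equality, so $Zv_j$ is a multiple of $Gv_j$. Hence the range of $Z$ lies in the range of $K$, as does that of $Z^*$. The columns of $Z-Z^*$ therefore lie in both the range and the null space of the symmetric matrix $K$, and they vanish.
\end{proof}

\subsection{Comparison with Earlier Proofs}

Written out in full, the diagonal reduction of \cite{WSC} has four steps:
\begin{enumerate}
\item Decompose $\Phi$ and change variables, using the orthogonal invariance of both norms.
\item Show that deleting the off-diagonal entries does not increase the fitting error.
\item Show the same for the nuclear norm, that is, $\sum_i|z_{ii}|\leq\|Z\|_*$.
\item Minimize each nonsmooth scalar function $\frac12\sigma_i(1-t)^2+\lambda|t|$.
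\end{enumerate}
The third step is asserted without proof in \cite{WSC}. Proving it amounts to \eqref{cs}, with a diagonal matrix of signs in place of $G/\lambda$. Our proof includes that one line and replaces the other three steps by the identity \eqref{gap}. The saving is modest in length, since the diagonal reduction is not long. Relative to the other two routes, the saving is a quoted theorem: the description of the subdifferential in one case, and von Neumann's inequality in the other.

The one estimate that remains is itself contained in Theorem~\ref{main}. Given any symmetric $G$ with eigenvalues in $[0,\lambda]$, take $\Phi=G^{1/2}$. The theorem then says that $Z^*=0$ is optimal, so as $t\downarrow0$,
\[
0\leq F(tZ)-F(0)=t\bigl(\lambda\|Z\|_*-\langle G,Z\rangle\bigr)+O(t^2).
\]
This gives \eqref{cs}. Every proof of the theorem thus establishes that inequality, at least implicitly, and \eqref{gap} shows that it needs to be supplemented only by the nonnegativity of a square.

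\subsection{Block Structure for Independent Subspaces}

Suppose that $\Phi=[\Phi_1,\ldots,\Phi_k]$, where the column spaces of the blocks are independent, meaning that their sum is direct. Let $r\geq1$ be the rank of $K$. The formula for $Z^*$ then limits the coefficients that link different blocks.

\begin{thm}\label{block}
If $i$ and $j$ belong to different blocks, then
\[
|z^*_{ij}|\leq\tfrac12\min(1,\lambda/\sigma_r).
\]
\end{thm}

\begin{proof}
By independence, $\sum_\ell\Phi_\ell c_\ell=0$ holds exactly when every $\Phi_\ell c_\ell=0$. The null space of $\Phi$, which is that of $K$, therefore splits along the coordinate blocks. Hence the orthogonal projector $P$ onto the range of $K$ is block diagonal.

Put $m=\min(1,\lambda/\sigma_r)$. The symmetric matrix $P-Z^*$ has eigenvalues $\min(1,\lambda/\sigma_s)$ for $s\leq r$, and zero otherwise. These lie in $[0,m]$, so $P-Z^*-\frac m2I$ has operator norm at most $m/2$. Its $(i,j)$ entry is $-z^*_{ij}$.
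\end{proof}

The projector $P$ is the shape interaction matrix, whose block structure goes back to Costeira and Kanade \cite{CK}. For $\lambda<\sigma_r$, Theorem~\ref{block} improves by at least a factor of two on the bound
\begin{equation}\label{old}
z^*_{ij}\leq\lambda\Bigl(\sum_{s:\,\sigma_s>\lambda}\sigma_s^{-2}\Bigr)^{1/2}
\end{equation}
of \cite[Theorem 2]{WSC}.

That bound is stated in \cite{WSC} with no restriction on $\lambda$, but one is needed. Take $\phi(x_1)=(2,1)^T$ and $\phi(x_2)=(2,-1)^T$, which span independent lines. Then $K$ has eigenvalues $8$ and $2$, with leading eigenvector $(1,1)^T/\sqrt2$. At $\lambda=2$ we get $z^*_{12}=3/8$, while the right side of \eqref{old} is $1/4$. The same example shows that the perturbation bound of \cite[Theorem 3]{WSC} needs a term depending on $\lambda$, since with zero perturbation it would force $z^*_{12}=0$. Neither correction affects Theorem~\ref{main}.

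\end{document}
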